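# Asymptotic Linearity of DISDE from a Fourth-Moment Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The DISDE method of Cai, Namkoong, and Yadlowsky attributes a drop in predictive performance to different kinds of distribution shift. Their main theorem says that its reweighting estimator is asymptotically linear when the domain classifier is a kernel smoother. We give a short, self-contained proof in which one fourth-moment bound replaces the uniform convergence theory for kernel estimators. It needs fewer moments, no smoothness of the kernel, and a weaker bandwidth condition. The printed hypotheses require a correction: read literally they are inconsistent, and their natural relaxation admits counterexamples. We prove the corrected theorem by showing that the expansion holds exactly when an explicit deterministic bias is $o(n^{-1/2})$.

## 1 Introduction

When a model loses accuracy after deployment, the remedy depends on whether its inputs changed or their relationship to the outcome did. Cai, Namkoong, and Yadlowsky [1] separate these causes by reweighting training and target data toward a shared covariate distribution. The weights are learned from the data, so confidence intervals must account for their estimation error. Theorem 1 of [1] does this through an asymptotically linear expansion.

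The proof in [1] treats the ratio and the estimated mixture proportion in separate lemmas, and then checks the hypotheses of Newey and McFadden [11, Theorem 8.11]. That theorem carries the probabilistic work. It rests on a projection lemma and on uniform convergence rates for kernel estimators in a Sobolev norm.

Our starting point is that the estimator evaluates the smoother only at the $n$ observations. Let $\Delta_i$ be the deviation of the smoother from its mean at the $i$th observation. For bandwidth $\sigma$ in dimension $d$, expanding a fourth power gives

$$
\mathbb E\sum_{i=1}^n|\Delta_i|^4\le \frac{C}{n\sigma^{2d}}\longrightarrow 0 .
$$

This sum bounds $\max_i|\Delta_i|^4$, which keeps every denominator away from zero. By Cauchy–Schwarz, it also controls the whole Taylor remainder. One variance calculation and one limit in mean square then finish the proof.

The paper makes two contributions.

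- We prove the expansion of [1], with the same influence function, from textbook facts alone (Theorem 1, Corollary 1, and Appendix A).
- We identify two corrections to its hypotheses and show that neither suffices alone (Proposition 1). The main proof does not use these examples.

Section 4.1 compares the argument with earlier work.

## 2 Estimation

We observe i.i.d. copies $W_1,\dots,W_n$ of $W=(X,T,L)$. The covariate $X\in\mathbb R^d$ has density $m$, the label $T$ is $0$ for the training distribution $P$ and $1$ for the target distribution $Q$, and $L$ is the loss. Write

$$
\alpha^*=\mathbb E T,\qquad \pi^*(x)=\mathbb E[T\mid X=x],\qquad \mu_Q(x)=\mathbb E[L\mid T=1,X=x],
$$

and set $f_0=m(1-\pi^*)$ and $f_1=m\pi^*$. Target observations are weighted by

$$
w(\pi,\alpha)=\frac{1-\pi}{(1-\alpha)\pi+\alpha(1-\pi)},
$$

which is $\lambda(\pi,\alpha)/\pi$ in the notation of [1]. Let $w^*(x)$, $w^*_\pi(x)$ and $w^*_\alpha(x)$ denote $w$ and its partial derivatives at $(\pi^*(x),\alpha^*)$.

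Fix a compact set $\mathcal X$ with $\mathbb P(X\in\mathcal X)>0$, and let $J=T\,\mathbf 1_{\mathcal X}(X)$. Any term multiplied by a vanishing indicator is read as zero. In [1], $\mathcal X$ is the support of $X$, so $J=T$. We allow other sets as well. The estimand is

$$
\theta_Q=\frac{\mathbb E[JL\,w(\pi^*(X),\alpha^*)]}{D},\qquad D=\mathbb E[J\,w(\pi^*(X),\alpha^*)]. \tag{1}
$$

With $K_\sigma(u)=\sigma^{-d}K(u/\sigma)$, define

$$
\hat\pi(x)=\frac{\sum_jT_jK_\sigma(x-X_j)}{\sum_jK_\sigma(x-X_j)},\qquad
\hat\alpha=\frac1n\sum_jT_j,\qquad \hat w_i=w(\hat\pi(X_i),\hat\alpha).
$$

The estimator is

$$
\hat\theta_Q=\frac{\sum_iJ_iL_i\hat w_i}{\sum_iJ_i\hat w_i},
$$

with an arbitrary value if a denominator vanishes. Both stages use the full sample.

## 3 Statistical properties

We first state our conditions on the smoother, the covariates and the loss.

**Assumption 1 (Kernel).** $K$ is bounded, has bounded support, and satisfies $\int K=1$. The bandwidth $\sigma=\sigma(n)$ satisfies $\sigma\to0$ and $n\sigma^{2d}\to\infty$.

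**Assumption 2 (Overlap).** The density $m$ is bounded. For some $c>0$ and all large $n$, we have $f_t\ge c$ and $K_\sigma*f_t\ge c$ on $\mathcal X$ for $t=0,1$.

Both lower bounds are automatic if $f_0,f_1$ are positive and continuous on an open set containing $\mathcal X$.

**Assumption 3 (Loss).** $\mathbb E L^2<\infty$.

The population version of $\hat\pi$ is $\pi_\sigma=(K_\sigma*f_1)/(K_\sigma*m)$. Let $\theta_\sigma$ and $D_\sigma$ be the deterministic quantities obtained from (1) by replacing $\pi^*$ with $\pi_\sigma$. Define

$$
\begin{aligned}
\psi_Q(W)=\frac1D\Big\{&J(L-\theta_Q)w^*(X)
+\mathbb E\big[J(L-\theta_Q)w^*_\alpha(X)\big](T-\alpha^*)\\
&+\mathbf 1_{\mathcal X}(X)\,(\mu_Q(X)-\theta_Q)\,\pi^*(X)\,(T-\pi^*(X))\,w^*_\pi(X)\Big\}.
\end{aligned} \tag{2}
$$

When $\mathcal X$ is the support, this is term for term the influence function in [1, Theorem 1].

**Theorem 1.** *Under Assumptions 1–3, $\psi_Q(W)$ has mean zero and finite variance, and*

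$$
\sqrt n(\hat\theta_Q-\theta_\sigma)=\frac1{\sqrt n}\sum_{i=1}^n\psi_Q(W_i)+o_P(1). \tag{3}
$$

*Consequently,*

$$
\sqrt n(\hat\theta_Q-\theta_Q)=\frac1{\sqrt n}\sum_{i=1}^n\psi_Q(W_i)+o_P(1)\ \xrightarrow{d}\ N\big(0,\operatorname{Var}\psi_Q(W)\big) \tag{4}
$$

*holds if and only if $\sqrt n(\theta_\sigma-\theta_Q)\to0$.*

Statement (4) is the conclusion of [1, Theorem 1]. Smoothness is needed only to bound the bias. Say that $K$ has *order* $k\ge1$ if $\int u^\beta K(u)\,du=0$ for all multi-indices with $0<|\beta|<k$.

**Corollary 1 (Theorem 1 of [1], corrected).** *Suppose that Assumptions 1 and 3 hold, $K$ has order $k$, and $n\sigma^{2k}\to0$. Suppose that $m$ is bounded and that $f_0,f_1$ are positive and $C^k$ on an open set containing $\mathcal X$. Then (4) holds.*

Appendix A proves both results. Replacing $T$ by $1-T$ gives the corresponding statements for $\hat\theta_P$.

### 3.1 Comparison with the original hypotheses

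The arXiv version of [1] assumes the following, for integers $p$ and $k$.

1. $K$ has order $k$, bounded support, unit integral and bounded derivatives of order $p$. The bandwidth satisfies $n\sigma^{2d+4p}/(\ln n)^2\to\infty$ and $n\sigma^{2k}\to0$.
2. $X$ has compact support $\mathcal X$, on which $m$ is bounded above and away from zero. The function $\pi^*$ is a.e. continuous and bounded away from $0$ and $1$. A version of $(m,m\pi^*)$ is $C^p$, with bounded derivatives, on an open set containing $\mathcal X$.
3. $\mathbb EL^4<\infty$, and both conditional mean losses are bounded and a.e. continuous.

Conditions 1 and 3 are stronger than our conditions on the kernel, bandwidth and loss. Condition 2 can be read in two ways.

If "version" has its usual meaning of equality Lebesgue-almost everywhere, no distribution satisfies it. Every neighborhood of a boundary point of the support contains a set of positive measure on which $m=0$, and another on which $m$ exceeds its positive lower bound. No version of $m$ is continuous at such a point, so the printed theorem holds vacuously.

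Alternatively, "version" may mean a smooth extension from $\mathcal X$ that need not equal the density elsewhere. The printed theorem is then false.

**Proposition 1.** *Let $d=p=1$ and $k=4$. In each of the following cases there is an example satisfying conditions 1 and 3 in which $\sqrt n\,|\hat\theta_Q-\theta_Q|\to\infty$ in probability.*

*(a) Condition 2 holds in the extension sense, with a $C^\infty$ extension.*

*(b) Condition 2 holds in the usual sense, except that $\mathcal X$ lies in the interior of the support.*

Corollary 1 therefore makes two corrections: $\mathcal X$ lies inside the support, and the smoothness matches the order of the kernel. These are customary conditions for such results; compare [5, (A2)–(A4)]. For the original estimator on the full support, Theorem 1 gives the exact criterion under Assumption 2. Appendix B proves Proposition 1 and shows how a boundary kernel restores (4) on a full cube.

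## 4 Discussion

The table lists what replaces each part of the original argument.

| In [1] and the results it invokes | Here |
|---|---|
| Uniform rates in a Sobolev norm | One fourth moment at the sample points |
| Linearization in a function space | Taylor's formula in $\mathbb R^3$ |
| Separate lemma for $\hat\alpha$ | A third coordinate of the same average |
| Two expansions and a ratio lemma | One expansion, with the loss centered |
| General projection lemma | Orthogonality of distinct pairs |
| Continuity and fourth-moment envelope conditions | Continuity of translation in $\mathcal L^2$ |

### 4.1 Related work

Linearizing a two-step estimator and then projecting is the classical plan of Newey [10] and Newey and McFadden [11]. We keep that plan and remove the machinery used to carry it out. The projection is Hoeffding's [8], which Powell, Stock, and Stoker [12] applied to bandwidth-dependent kernels. Summing fourth moments to control many deviations at once goes back to Cantelli's proof of the strong law.

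The closest direct argument we know is that of Delyon and Portier [5], for averages weighted by an inverse density estimate. They expand around the smoothed density, use a degenerate U-statistic that they credit to Vial, and reach the same condition $n\sigma^{2d}\to\infty$. They control the random denominators through a uniform convergence theorem, and they assume Nikolski regularity of the integrand. Our proof needs neither. Their Remark 2 also warns that a jump in the density creates boundary bias.

Cattaneo and Jansson [2] and Choi and Yang [4] study the additional biases that appear at smaller bandwidths. Ichimura and Newey [9] discuss the convolution structure that appears in our last step. Other work treats different estimators, including debiased performance decompositions [6], debiased estimators with stable first stages [3], and sieve imputation [7]. The last of these also concludes by showing that an $n$-dependent linear term converges in mean square.

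### 4.2 Limitations and future work

At an irregular boundary, or with some signed kernels, the smoothed densities can approach zero. Assumption 2 excludes these cases, and we make no claim about them. The proof also relies on the first stage being a smooth function of sample averages. Like the theorem in [1], it does not cover the random forests used in that paper's experiments.

## Appendix A. Proofs of the asymptotic results

Throughout, $n$ is large and $C$ denotes constants independent of $n$. We write the entire first stage as one sample average in $\mathbb R^3$, with coordinates numbered $0,1,2$:

$$
\hat\eta(x)=\frac1n\sum_j\kappa(x,W_j),\qquad
\kappa(x,W)=\big((1-T)K_\sigma(x-X),\ TK_\sigma(x-X),\ T\big).
$$

Its mean is $\eta_\sigma=(K_\sigma*f_0,K_\sigma*f_1,\alpha^*)$, and its target is $\eta^*=(f_0,f_1,\alpha^*)$. Put

$$
\xi_{ij}=\kappa(X_i,W_j)-\eta_\sigma(X_i),\qquad
\Delta_i=\hat\eta(X_i)-\eta_\sigma(X_i)=\frac1n\sum_j\xi_{ij}.
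$$

Since $K$ is bounded and $\mathbb E[K_\sigma(x-X)^2]\le\sigma^{-d}\|m\|_\infty\int K^2$, we have

$$
|\xi_{ij}|\le C\sigma^{-d}\ \text{ for all } i,j,\qquad
\mathbb E[\xi_{ij}\mid W_i]=0,\quad \mathbb E\big[|\xi_{ij}|^2\mid W_i\big]\le C\sigma^{-d}\ \text{ for } j\ne i. \tag{5}
$$

**Lemma 1.** $\mathbb E\sum_i|\Delta_i|^4\le C/(n\sigma^{2d})\to0$.

*Proof.* Independent centered real variables satisfy $\mathbb E(\sum Y_j)^4\le3(\sum\mathbb EY_j^2)^2+\sum\mathbb EY_j^4$. Apply this, given $W_i$, to each coordinate of $\sum_{j\ne i}\xi_{ij}$, and bound $\xi_{ii}$ directly. By (5) and $n\sigma^d\ge1$,

$$
\mathbb E|\Delta_i|^4\le Cn^{-4}\big(n^2\sigma^{-2d}+n\sigma^{-3d}+\sigma^{-4d}\big)\le C(n\sigma^d)^{-2}.\qquad\blacksquare
$$

We also use the standard fact that

$$
g_\sigma\to g\ \text{ in }\mathcal L^2(\mathbb R^d)\quad\Longrightarrow\quad K_\sigma*g_\sigma\to g\ \text{ in }\mathcal L^2(\mathbb R^d). \tag{6}
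$$

Indeed, the norm of the difference is at most $\int|K(u)|\big(\|g_\sigma-g\|_2+\|g(\cdot-\sigma u)-g\|_2\big)du$, and translation is continuous in $\mathcal L^2$. The same holds for the reflected kernel $K(-\,\cdot)$.

### A.1 Proof of Theorem 1

Let $F(a_0,a_1,a_2)=w\big(a_1/(a_0+a_1),a_2\big)$, so that $\hat w_i=F(\hat\eta(X_i))$. This function is smooth and positive on $(0,\infty)^2\times(0,1)$. By Assumption 2, the values of $\eta_\sigma$ and $\eta^*$ on $\mathcal X$ lie in a fixed compact subset of that domain. Choose $\varepsilon>0$ so that $F$ and its first two derivatives are bounded within distance $\varepsilon$ of this subset.

By (6), $\eta_\sigma\to\eta^*$ in measure. Dominated convergence then gives $D_\sigma\to D>0$ and $\theta_\sigma\to\theta_Q$. Set $U=J(L-\theta_\sigma)$. Then $\mathbb EU^2\le C$, $\mathbb E[UF(\eta_\sigma(X))]=0$, and

$$
\sqrt n(\hat\theta_Q-\theta_\sigma)=\frac{n^{-1/2}\sum_iU_i\hat w_i}{n^{-1}\sum_iJ_i\hat w_i}. \tag{7}
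$$

**Step 1: Linearize.** By Lemma 1, $\max_i|\Delta_i|=o_P(1)$, so we may apply Taylor's formula on the event $\max_i|\Delta_i|<\varepsilon$. The denominator of (7) is thus $n^{-1}\sum_iJ_iF(\eta_\sigma(X_i))+o_P(1)$. It tends to $D$ in probability, since the summands are independent and bounded with mean $D_\sigma$.

With $h_{ij}=U_i\nabla F(\eta_\sigma(X_i))\cdot\xi_{ij}$, the numerator of (7) is

$$
n^{-1/2}\sum_iU_iF(\eta_\sigma(X_i))+n^{-3/2}\sum_{i,j}h_{ij}+R.
$$

On the same event, Cauchy–Schwarz and Lemma 1 give

$$
|R|\le\frac C{\sqrt n}\sum_i|U_i||\Delta_i|^2
\le C\Big(\frac1n\sum_iU_i^2\Big)^{1/2}\Big(\sum_i|\Delta_i|^4\Big)^{1/2}=o_P(1).
$$

**Step 2: Project.** The diagonal is negligible, because $n^{-3/2}\sum_i\mathbb E|h_{ii}|\le Cn^{-1/2}\sigma^{-d}\to0$ by (5).

For $i\ne j$, let $\phi_\sigma(W_j)=\mathbb E[h_{ij}\mid W_j]$ and $r_{ij}=h_{ij}-\phi_\sigma(W_j)$. Since $\mathbb E[h_{ij}\mid W_i]=0$, the variable $r_{ij}$ has mean zero given either $W_i$ or $W_j$. Terms with different unordered index pairs are therefore orthogonal, and (5) gives

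$$
\mathbb E\Big(n^{-3/2}\sum_{i\ne j}r_{ij}\Big)^2\le\frac2n\,\mathbb Eh_{12}^2\le\frac C{n\sigma^d}\to0 .
$$

Hence the numerator of (7) equals $n^{-1/2}\sum_i\zeta_n(W_i)+o_P(1)$, where

$$
\zeta_n(W)=UF(\eta_\sigma(X))+(1-n^{-1})\phi_\sigma(W),\qquad\mathbb E\zeta_n(W)=0 .
$$

**Step 3: Take the limit.** We show that $\zeta_n(W)\to D\psi_Q(W)$ in mean square. By dominated convergence, $UF(\eta_\sigma(X))$ converges in mean square to the first term in the braces of (2). For the other two terms, define

$$
v_\sigma=\mathbf 1_{\mathcal X}f_1(\mu_Q-\theta_\sigma)\nabla F(\eta_\sigma),\qquad
v=\mathbf 1_{\mathcal X}f_1(\mu_Q-\theta_Q)\nabla F(\eta^*).
$$

Since $f_1$ is bounded and $\int f_1\mu_Q^2\le\mathbb EL^2$, dominated convergence gives $v_\sigma\to v$ in $\mathcal L^1(\mathbb R^d)$ and $\mathcal L^2(\mathbb R^d)$. Integrating out $W_i$ in $h_{ij}$ shows that $\phi_\sigma(W)$ is the centered version of

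$$
\int v_\sigma(x)\cdot\kappa(x,W)\,dx=\int v_{\sigma,T}(x)K_\sigma(x-X)\,dx+T\int v_{\sigma,2}(x)\,dx ,
$$

where the subscript $T$ selects coordinate $0$ or $1$. By (6) and the boundedness of $m$, this converges in mean square to $v_T(X)+T\int v_2$.

The chain rule gives $\partial_tF(\eta^*)=w^*_\pi\,(t-\pi^*)/m$ for $t=0,1$, and $\partial_2F(\eta^*)=w^*_\alpha$. Thus $v_T(X)$ is the third term in (2), which is already centered. Centering $T\int v_2$ gives the second term. This proves the claimed convergence.

It follows that $\psi_Q(W)$ is centered and square integrable, and that

$$
\mathbb E\Big(n^{-1/2}\sum_i(\zeta_n-D\psi_Q)(W_i)\Big)^2=\mathbb E\big(\zeta_n(W)-D\psi_Q(W)\big)^2\to0 .
$$

Substituting into (7) proves (3). The statement about (4) follows by adding the deterministic term $\sqrt n(\theta_\sigma-\theta_Q)$ and applying the i.i.d. central limit theorem. $\blacksquare$

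### A.2 Proof of Corollary 1

The $k$th derivatives of $f_t$ are bounded on a compact neighborhood of $\mathcal X$. Expand $f_t(x-\sigma u)$ about $x\in\mathcal X$ and integrate against $K(u)$. The terms of degrees $1,\dots,k-1$ vanish, so

$$
\sup_{\mathcal X}|K_\sigma*f_t-f_t|\le C\sigma^k .
$$

This gives Assumption 2 and $\sup_{\mathcal X}|F(\eta_\sigma)-F(\eta^*)|\le C\sigma^k$. Hence $|\theta_\sigma-\theta_Q|\le C\sigma^k=o(n^{-1/2})$, and Theorem 1 applies. $\blacksquare$

## Appendix B. Additional details on the hypotheses

### B.1 Proof of Proposition 1

Let $X$ be uniform on $[-1,1]$, let $L=\mathbf 1\{X>0\}$, and let $\pi^*=\frac12+\frac14g$, where $g$ is odd and $|g|\le1$ on $[-1,1]$. Take

$$
K(u)=\tfrac{105}{64}(1-u^2)^2(1-3u^2)\mathbf 1\{|u|\le1\},\qquad\sigma=n^{-1/7}.
$$

This is a $C^1$ kernel of order four, and conditions 1 and 3 hold.

For a symmetric interval $\mathcal X$, we have $\alpha^*=\theta_Q=\frac12$ and $w(\pi,\alpha^*)=2(1-\pi)$. The function $\pi_\sigma-\pi^*$ is odd. Therefore

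$$
D_\sigma(\theta_\sigma-\theta_Q)=-2\,\mathbb E\big[J(L-\tfrac12)(\pi_\sigma-\pi^*)(X)\big]
=-\frac12\int_{\mathcal X\cap[0,1]}(\pi_\sigma-\pi^*)\,dx. \tag{8}
$$

By Theorem 1, it suffices to check Assumption 2 and show that $\sqrt n$ times (8) diverges.

**(a)** Take $g(x)=x$ and $\mathcal X=[-1,1]$. For $0\le s\le1$, put

$$
A(s)=\int_s^1uK(u)\,du=\tfrac{35}{512}(1-s^2)^3(1-9s^2),\qquad B(s)=\int_{-1}^sK(u)\,du .
$$

The function $B$ increases from $\frac12$ on $[0,1/\sqrt3]$ and then decreases to $1$. We have $\pi_\sigma=\pi^*$ on $[0,1-\sigma]$, and

$$
(\pi_\sigma-\pi^*)(1-\sigma s)=-\frac{\sigma A(s)}{4B(s)} .
$$

Assumption 2 holds because $K_\sigma*m\ge\frac14$ and $\pi_\sigma-\pi^*=O(\sigma)$ uniformly on $\mathcal X$. Moreover, (8) equals $\frac18\sigma^2\int_0^1A/B$.

Direct integration gives $B(\frac13)<0.96<1$. Thus $A(s)$ and $1/B(s)-1/B(\frac13)$ both have the sign of $\frac13-s$ on $[0,1)$. Since $\int_0^1A=\int_0^1u^2K(u)\,du=0$,

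$$
\int_0^1\frac AB=\int_0^1A\Big(\frac1B-\frac1{B(1/3)}\Big)>0 .
$$

Finally, $\sqrt n\,\sigma^2=n^{3/14}\to\infty$.

**(b)** Take $g(x)=x|x|$ and $\mathcal X=[-\frac12,\frac12]$. The functions $f_0,f_1$ are positive and $C^1$ near $\mathcal X$, so Assumption 2 holds. Since $K$ reproduces quadratics,

$$
(\pi_\sigma-\pi^*)(x)=-\frac12\int K(u)(\sigma u-x)_+^2\,du\qquad\text{for }0\le x\le\tfrac12,\ \sigma<\tfrac12 .
$$

Hence (8) equals $\frac1{12}\sigma^3\int_0^1u^3K(u)\,du=-\frac7{6144}\sigma^3$, while $\sqrt n\,\sigma^3=n^{1/14}\to\infty$. $\blacksquare$

### B.2 Keeping the full support

Suppose that $X$ is supported on $\mathcal X=[0,1]^d$, and that $f_0,f_1$ are positive there and have $C^k$ extensions. Keep the other assumptions of Corollary 1. A standard boundary correction then gives (4) for the original estimand, with no observations discarded.

Fix a bounded kernel of order $k$ and unit integral supported on $[0,1]^d$, such as a product of polynomials solving the moment equations. Let $E_\sigma$ be the set of $x\in\mathcal X$ whose window $x-\sigma\operatorname{supp}K$ leaves the cube. At each such $x$, use the coordinate reflection of the new kernel whose window points toward the center of the cube.

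All windows now lie in the cube, so the argument of Appendix A.2 gives $\sup_{\mathcal X}|\eta_\sigma-\eta^*|\le C\sigma^k$. This supplies both overlap and negligible bias. The bounds (5) still hold, and hence so do Lemma 1 and Steps 1 and 2.

Both scaled kernels are bounded in absolute value by $C\sigma^{-d}\mathbf 1\{|x-X|\le C\sigma\}$. By Young's inequality, the integral in Step 3 changes by at most $C\|v_\sigma\mathbf 1_{E_\sigma}\|_2$ in root mean square. This tends to zero because $v_\sigma\to v$ in $\mathcal L^2$ and $E_\sigma$ has measure $O(\sigma)$. The limit in Step 3 is unchanged, and (4) follows.
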